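# Optimal Convergence Exponents of Recursive Empirical Bayes Tests for a Truncation Parameter under Negatively Associated Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical Bayes tests for a one-sided truncation parameter are studied under asymmetric loss. The past samples are identically distributed and negatively associated, not necessarily stationary, with covariances $O(k^{-\alpha})$ at lag $k$. The sample space is bounded, and the prior density is bounded below and has $s-1$ bounded derivatives around the Bayes cut-off. We prove that the minimax regret is $n^{-2s/(2s+\tau)+o(1)}$, where $\tau=2$ for $\alpha\le2$, $\tau=4/\alpha$ for $2\le\alpha\le(9+\sqrt{17})/4$, and $\tau=1+1/(2\alpha-2)$ beyond that point. A recursive kernel test attains this exponent. Hence no polynomial decay of the covariances restores the independent value $\tau=1$. If the bivariate densities are also bounded, that value is restored exactly when $\alpha\ge4$. The same exponents hold for pointwise density estimation.

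## 1 Introduction

The empirical Bayes (EB) method goes back to Robbins [2]. For truncation parameters and independent past samples, EB tests and their optimal rates are studied in [3–6].

The paper [1] builds such a test from a recursive kernel estimator and bounds its regret by $O(n^{-\lambda s/(2s+2)})$, $\lambda\le1$. It introduces the past samples only as a sequence with a common density, and it quotes a moment inequality for negatively associated variables. Its kernel bound, however, is proved for independent samples. Two questions remain. How fast can an EB test learn from negatively associated data? How quickly must the covariances decay for the independent rate to return?

Recall from [7] that $X_1,X_2,\dots$ are *negatively associated* (NA) if any two coordinatewise nondecreasing functions of disjoint finite groups of them have nonpositive covariance.

Let $s\ge1$ be an integer and $(a,b)$ a bounded interval. The model is
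$$f(x|\theta)=u(x)\varphi(\theta)I(a<\theta<x<b),\qquad \varphi(\theta)=\Big[\int_\theta^bu(x)dx\Big]^{-1},\tag{1}$$
where $u\in C^s[a,b]$ is known and positive. Under an unknown prior $G$, the marginal density is $f_G=uv$, with $v(x)=\int_a^x\varphi\,dG$.

For a given $\theta_0\in(a,b)$ we test $H_0:\theta\le\theta_0$ against $H_1:\theta>\theta_0$. The asymmetric losses of [1] are charged to the wrong decisions, so the loss of accepting minus the loss of rejecting is
$$\Lambda(\theta)=\begin{cases}-k_1(\theta-\theta_0)^2,&\theta\le\theta_0,\\ k_2(\theta-\theta_0)^2+k_3(\theta-\theta_0),&\theta>\theta_0,\end{cases}\qquad k_1,k_2,k_3>0.$$
A test that accepts with probability $\delta(x)$ has Bayes risk $\int\beta\delta\,dx+C_G$, where
$$\beta(x)=u(x)\int_a^x\Lambda\varphi\,dG=\Lambda(x)f_G(x)-u(x)\int_a^x\Lambda'(t)v(t)dt.\tag{2}$$
The Bayes test is $\delta_G=I(\beta\le0)$. An EB test $\delta_n$ uses past samples $X_1,\dots,X_n$, which are independent of the current pair $(X,\theta)$. Its regret is
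$$R(\delta_n,G)-R(\delta_G,G)=\int_a^b|\beta(x)|\,E|\delta_n(x)-\delta_G(x)|\,dx.\tag{3}$$

Suppose the past samples are NA with $|\mathrm{Cov}(X_i,X_j)|\le B|i-j|^{-\alpha}$. Over the class of priors defined in Section 2, we show that the minimax regret is $n^{-2s/(2s+\tau(\alpha))+o(1)}$, where
$$\tau(\alpha)=\begin{cases}2,&0<\alpha\le2,\\ 4/\alpha,&2\le\alpha\le\alpha^*,\\ 1+\dfrac1{2\alpha-2},&\alpha\ge\alpha^*,\end{cases}\qquad \alpha^*=\frac{9+\sqrt{17}}4\approx3.28.\tag{4}$$
For $\alpha>2$, $\tau(\alpha)$ is the larger of the last two expressions. Independent samples correspond to $\tau=1$, which (4) never reaches. If the bivariate densities are bounded as well, $\tau(\alpha)$ is replaced by
$$\tau^\circ(\alpha)=\max\{1,\min(2,4/\alpha)\}.\tag{5}$$

Earlier work on smoothing under negative association, such as [8, 9], gives limit laws and upper bounds under sufficient conditions. For positively associated sequences, covariance conditions that control the empirical process are given in [10, 11]. We know of no published result that determines the optimal rate under NA as a function of the covariance decay.

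Our upper bound combines a one-sided form of Newman's covariance inequality [12] with truncation in the manner of Fuk and Nagaev [13]. The lower bound uses Le Cam's two-point method [14] and two constructions of NA samples, one with nested fluctuations and one with rare clusters. Their negative association is checked by Gaussian interpolation, an idea used for normal vectors in [7, 15].

Section 2 constructs the test and proves the lemmas. Section 3 gives its convergence rate and shows that the exponent cannot be improved.

## 2 Construction of the EB Test and Lemmas

Fix $\theta_0<x_0<x_1<x_2<b$, $\alpha>0$ and $B\ge2$. We use the following conditions.

**(A1)** $K$ is Lipschitz on $\mathbb R$ and vanishes off $(0,1)$, with $\int K=1$ and $\int t^kK(t)dt=0$ for $1\le k<s$.

**(A2)** $f_G\le B$. On $[x_0,x_2]$, $G$ has a density $G'\in C^{s-1}$ with $G'\ge1/B$, whose derivatives of orders $0,\dots,s-1$ are bounded by $B$. The function $\beta$ has a zero $c_G\in(x_1,x_2)$.

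**(A3)** $X_1,X_2,\dots$ are NA with common density $f_G$, and $|\mathrm{Cov}(X_i,X_j)|\le B|i-j|^{-\alpha}$ for $i\ne j$.

**(A4)** Each pair $(X_i,X_j)$, $i\neq j$, has a density bounded by $7B^2$.

Condition (A4) is assumed only where stated. We take $B$ so large that some prior $G_0$ satisfies (A2) with $B/2$ in place of $B$. A uniform law on $[x_0,x_2]$ mixed with a suitable atom below $\theta_0$ is an example.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the model and on fixed exponents, but not on the sample size, the bandwidth, the prior or the joint law of the sample.

By (2), $\beta/u$ is nonpositive up to $\theta_0$ and nondecreasing afterwards, with derivative $\Lambda\varphi G'$ on $[x_0,x_2]$. Under (A2), therefore, $\beta\le0$ to the left of $c_G$, $\beta>0$ to the right, and
$$c|x-c_G|\le|\beta(x)|\le C|x-c_G|,\qquad x\in[x_1,x_2].\tag{6}$$

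Let $\tau=\tau(\alpha)$, or $\tau=\tau^\circ(\alpha)$ when (A4) is assumed. Put $h_i=(x_1-x_0)2^{-k/(2s+\tau)}$ for $2^k\le i<2^{k+1}$. As in [1], we use the recursive estimators
$$f_n(x)=\frac1n\sum_{i=1}^n\frac1{h_i}K\Big(\frac{x-X_i}{h_i}\Big),\qquad \beta_n(x)=\Lambda(x)f_n(x)-\frac{u(x)}n\sum_{i=1}^n\frac{\Lambda'(X_i)}{u(X_i)}I(X_i\le x).\tag{7}$$
The EB test is
$$\delta_n(x)=I(x<x_1)+I(x_1\le x\le x_2,\ \beta_n(x)\le0).\tag{8}$$

Lemmas 2.1–2.3 concern bounded NA variables with densities at most $B$ and with the covariance bound of (A3). After a change of scale, which affects only constants, we assume in these lemmas that the densities are at most 1. A *block* is a set of consecutive indices. Write
$$S_A(f)=\sum_{i\in A}[f(X_i)-Ef(X_i)],\qquad N_A(I)=\#\{i\in A:X_i\in I\}.$$

**Lemma 2.1.**

(I) *If $f$ has total variation $V$, then $ES_A(f)^2\le|A|V^2$.*

(II) *If $f$ is monotone with values in $[0,1]$, then $P(|S_A(f)|\ge x)\le2e^{-2x^2/|A|}$.*

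(III) *Let $U,U'$ be functions of $(X_i)_{i\in A}$ and $(X_j)_{j\in A'}$, where $A\cap A'=\emptyset$. Suppose their slopes in each coordinate lie in $[-l,L]$, with $0\le l\le L$. Then*
$$\mathrm{Cov}(U,U')\le3lL\sum_{i\in A,\,j\in A'}|\mathrm{Cov}(X_i,X_j)|.$$

**Proof.** For (I), split $f$ into two monotone parts. For each part the covariances are nonpositive. Part (II) is Hoeffding's inequality for NA variables [16].

For (III), put $T=\sum_AX_i$, $T'=\sum_{A'}X_j$ and $k=-\mathrm{Cov}(T,T')$, which equals the double sum. Since $LT-U$ is nondecreasing, $-\mathrm{Cov}(U,T')\le Lk$. Likewise $-\mathrm{Cov}(T,U')\le Lk$. Expanding $\mathrm{Cov}(U+lT,U'+lT')\le0$ gives $\mathrm{Cov}(U,U')\le(2lL+l^2)k$. ∎

The factor $lL$ in (III), in place of $L^2$, is what produces the third line of (4).

Call $f$ an *$h$-bump* if it has Lipschitz constant at most $1/h$ and vanishes off an interval of length $3h$. We say that $V(\gamma)$ holds if
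$$ES_A(f)^2\le C|A|h^\gamma\quad\text{for all blocks }A,\text{ all }h>0\text{ and all }h\text{-bumps }f.$$
By Lemma 2.1(I), $V(0)$ holds. The next two lemmas raise the exponent step by step.

**Lemma 2.2.** *Let $\alpha>2$ and $0\le\gamma_1<2-\tau(\alpha)$. There is $d>0$ with the following property. Let $0\le\gamma\le\gamma_1$ and $0<\eta\le\min\{d/(2\alpha),1/2\}$, and put*
$$p=\frac{2-\gamma}{1-\gamma},\qquad p'=1+(1-\eta)(p-1).$$
*If $V(\gamma)$ holds, then*
$$P(N_A(I)\ge D)\le CmD^{-p-d}$$
*for all $D\ge1$, all blocks $A$ of size $m\le D^{p'}$ and all intervals $I$ with $m|I|\le D/2$.*

**Proof.** The inequality $\gamma<2-\tau(\alpha)$ is equivalent to the pair $p<2\alpha-1$ and $(4-\alpha)p<4$. So we can choose $d>0$ such that
$$\max\{1-2\alpha,\ (3-\alpha)p-4\}\le-p-2d\qquad(0\le\gamma\le\gamma_1).\tag{9}$$
We may assume that $D$ is large.

*Step 1: the scales.* Put $m_j=mD^{-j\eta}$, and let $J\ge0$ be the first index with $m_J\le D^{2-\eta}$. Then $J\le p/\eta+1$, and $J=0$ if $\gamma=0$. For $j<J$ define $\ell_j$ by $m_j\ell_j^\gamma=D^{2-\eta}$, and set $\ell_J=\infty$. Since $m_j\le D^{p'}$, for $j<J$ we can write
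$$\ell_j=D^{-z},\qquad m_j=D^{2-\eta+\gamma z},\qquad 0<z\le(1-\eta)(p-1).\tag{10}$$
In particular $D/m_j\le\ell_j$. Also $\ell_{j+1}\ge2\ell_j$.

Let $\mathcal F(\ell)$ consist of the differences of the distribution functions of two probability measures carried by one interval of length $\ell$. Fix $r\ge2(p+d)/\eta$, put $D_j=\frac12D(8r)^{-j}$, and define
$$Q_j=\sup\{P(|S_A(f)|\ge D_j):A\text{ a block},\ |A|\le m_j,\ f\in\mathcal F(\ell_j)\}.$$
The probability in the lemma is at most $Q_0$. Lemma 2.1(II) gives $Q_J\le4\exp(-cD^\eta)$. Since $J$ is bounded, it suffices to prove
$$Q_j\le CD^\eta Q_{j+1}+Cm_jD^{-p-d},\qquad j<J.\tag{11}$$

*Step 2: smoothing.* Write $\ell=\ell_j$ and $w=D_j/(4m_j)\le\ell$. Let $f=\psi_1-\psi_2\in\mathcal F(\ell)$, and let $\chi$ be the uniform distribution function on the corresponding interval. For $\psi=\psi_1,\psi_2$ put
$$\psi^\pm(x)=w^{-1}\int_0^w\psi(x\pm t)dt.$$
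Then $\psi^-\le\psi\le\psi^+$ and $E|\psi^\pm-\psi|(X_i)\le w$. So $|S_A(f)|\ge D_j$ implies, for one of the two choices of $\psi$, that
$$S_A(\psi^+-\chi)\ge D_j/4\quad\text{or}\quad S_A(\chi-\psi^-)\ge D_j/4.$$
We treat the first event. The second is handled in the same way using the NA variables $-X_i$.

The function $g=\psi^+-\chi$ lies in $\mathcal F(2\ell)\subset\mathcal F(\ell_{j+1})$ and has slopes in $[-1/\ell,1/w]$. Moreover, $\psi^+$ is an average of uniform distribution functions on intervals of length $w$. Enlarge such an interval repeatedly, by a factor at most 2 each time. This writes the difference between its distribution function and $\chi$ as a sum of $O(\log D)$ bumps of scales at most $2\ell$. By $V(\gamma)$ and Minkowski's inequality,
$$ES_{A'}(g)^2\le C|A'|\ell^\gamma\log^2D\quad\text{for every block }A'.\tag{12}$$

*Step 3: a capped exponential bound.* Cut $A$ into at most $3D^\eta$ blocks of size $\lfloor m_{j+1}\rfloor$, the last possibly shorter, and separate the odd-numbered blocks from the even-numbered ones. Let $T_1,\dots,T_k$ be the centred sums of $g$ over the blocks of one class. We must bound $P(\sum T_i\ge y)$, where $y=D_j/8=rD_{j+1}$.

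The probability that some $T_i$ exceeds $D_{j+1}$ is at most $3D^\eta Q_{j+1}$. Put
$$\bar T_i=\min(T_i,D_{j+1}),\qquad \lambda=\frac{\eta\log D}{2D_{j+1}},\qquad W_i=e^{\lambda\bar T_i}\le D^{\eta/2},$$
and define
$$M_0=e^{-\lambda y},\qquad M_i=\min(1,M_{i-1}W_i),\qquad O_i=M_{i-1}W_i-M_i.$$
Then $\log M_k=\lambda(\sum\bar T_i-y)-\sum\log(1+O_i)$. If $\sum\bar T_i\ge y$, it follows that $M_k\ge1-\sum O_i$. Hence
$$P\Big(\sum\bar T_i\ge y\Big)\le EM_k+\sum EO_i.$$

As functions of the observations, $M_{i-1}/\lambda$ and $W_i/(\lambda D^{\eta/2})$ have slopes in $[-1/\ell,1/w]$. Their index sets are at least $\lfloor m_{j+1}\rfloor$ apart. Lemma 2.1(III) gives
$$\mathrm{Cov}(M_{i-1},W_i)\le\epsilon_*:=C\lambda^2D^{\eta/2}\,\frac{m_{j+1}^{2-\alpha}}{w\ell}.$$
Since $E\bar T_i\le0$, we also have $EW_i\le a_i:=1+\lambda^2D^{\eta/2}ET_i^2$. Thus $EM_i+EO_i\le a_iEM_{i-1}+\epsilon_*$, and induction yields
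$$EM_k+\sum EO_i\le(M_0+k\epsilon_*)\prod a_i.$$

By (12), $\sum(a_i-1)\le CD^{-\eta/2}\log^4D$, so the product is bounded. Next, $M_0=D^{-r\eta/2}\le D^{-p-d}$. Finally, by (10),
$$k\epsilon_*\le Cm_jD^{\alpha\eta-3}m_j^{2-\alpha}\ell^{-1}\le Cm_jD^{2\alpha\eta+e(z)},\qquad e(z)=(2-\alpha)(2+\gamma z)+z-3.$$
The function $e$ is affine, with $e(0)=1-2\alpha$ and $e(p-1)=(3-\alpha)p-4$. So (9) gives $k\epsilon_*\le Cm_jD^{-p-d}$, which proves (11). ∎

**Lemma 2.3.** *If $\alpha>2$, then $V(\gamma)$ holds for all $0\le\gamma<2-\tau(\alpha)$. Under (A4), $V(2-\tau^\circ(\alpha))$ holds for every $\alpha>0$.*

**Proof.** In view of $V(0)$, only small $h$ matter. Fix $\gamma_1<2-\tau(\alpha)$ and assume $V(\gamma)$ for some $\gamma\le\gamma_1$. With the notation of Lemma 2.2 and a small $\zeta>0$, put
$$D=h^{\gamma+\zeta-1},\qquad M=\lfloor D^{p'}\rfloor.$$
Let $f$ be an $h$-bump carried by an interval $I$ of length $3h$. Then $M|I|\le3Dh^\eta\le D/2$.

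For a block of size $m\le M$, Lemma 2.2 therefore applies at every level $x\ge D$. Integrating the tail gives
$$ES_A(f)^2\le CEN_A(I)^2\le Cm\,(hD+D^{2-p-d}).$$
Cut a longer block into pieces of size $M$. Use the Cauchy–Schwarz inequality for adjacent pieces, and Lemma 2.1(III) with $l=L=1/h$ for the others. For every block we get
$$ES_A(f)^2\le C|A|\,(h^{\gamma+\zeta}+D^{2-p-d}+h^{-2}M^{1-\alpha}).$$

The last two terms have exponents
$$(1-\gamma-\zeta)(p-2+d)\qquad\text{and}\qquad(1-\gamma-\zeta)p'(\alpha-1)-2$$
in $h$. At $\eta=\zeta=0$ these equal $\gamma+d(1-\gamma)$ and $\gamma+\alpha(2-\gamma)-4$. Both exceed $\gamma$ by an amount bounded below on $[0,\gamma_1]$. We can thus fix $\eta,\zeta>0$, independent of $\gamma$, so that both exponents are at least $\gamma+\zeta$. Then $V(\gamma)$ implies $V(\gamma+\zeta)$, and finitely many steps lead from $V(0)$ to $V(\gamma_1)$.

Under (A4), $\mathrm{Cov}(f(X_i),f(X_j))\le C\min(h^2,h^{-2}|i-j|^{-\alpha})$. For $\alpha>2$, summation gives $ES_A(f)^2\le C|A|(h+h^{2-4/\alpha})$. For $\alpha\le2$ the claim is $V(0)$. ∎

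The remaining two lemmas supply the least favourable samples.

**Lemma 2.4.** *Let $\xi$ be a Gaussian vector with covariance matrix $\Sigma$. Let $\Gamma_{ik}$ be finitely many $C^1$ functions with bounded gradients such that*
$$\nabla\Gamma_{ik}(x)^T\Sigma\,\nabla\Gamma_{jl}(x')\le0\quad\text{for all }i\ne j\text{ and all }k,l,x,x'.\tag{13}$$
*Then the variables $L_i=\sum_kI(\Gamma_{ik}(\xi)>0)$ are NA.*

**Proof.** For $C^1$ functions $U,U'$ with bounded gradients, the Gaussian covariance identity [17] states that
$$\mathrm{Cov}(U(\xi),U'(\xi))=\int_0^1E[\nabla U(\xi)^T\Sigma\nabla U'(\xi_t)]dt.$$
Here $\xi_t$ is a copy of $\xi$, jointly Gaussian with it, with cross-covariance $t\Sigma$.

A nondecreasing function of $(L_i)_{i\in A}$ is a nondecreasing function of the corresponding indicators. Extend it multilinearly to the unit cube, and replace each indicator by a smooth nondecreasing function of $\Gamma_{ik}$ with values in $[0,1]$. The gradient of the result is a nonnegative combination of the $\nabla\Gamma_{ik}$, $i\in A$. By (13), two such functions with disjoint index sets have nonpositive covariance. Bounded convergence completes the proof. ∎

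Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

**Lemma 2.5.** *Let $F_0$ be a distribution function on a bounded interval, with a density bounded away from $0$ and $\infty$ near a point $x_*$. Let $0<\tau'<\tau(\alpha)$. For all small $h$ there is a smooth function $\Delta$, whose support shrinks to $x_*$ as $h\to0$, with*
$$\Delta'(x_*)\ge c,\qquad\int|\Delta'|\le Ch,\qquad\|\Delta^{(k)}\|_\infty\le Ch^{1-k}\quad(0\le k\le s+1),\tag{14}$$
*and with the following property.*

*For each $\varepsilon\in(0,1]$ there are two NA sequences, with marginals $F_0$ and $F_0+\varepsilon\Delta$, that obey the covariance bound of (A3). For $n\ge h^{-2}$, the laws $P_0,P_1$ of their first $n$ terms satisfy*
$$H^2(P_0,P_1)\le Cn\varepsilon^2h^{\tau'}.\tag{15}$$
*If $\tau'<\tau^\circ(\alpha)$, the sequences can be chosen so that each bivariate density is at most 7 times the product of its marginals.*

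**Proof.** *Step 1: reduction to labels.* We shall construct two NA laws for a vector of ordered labels $(L_1,\dots,L_m)$, with $m\le h^{-2}$ and with identically distributed coordinates. Two adjacent values of the label are called *lower* and *upper*. The constructions will have these properties.

- The lower and upper values have the same total probability $w=o(1)$ under both laws. Every other value also has the same probability under both laws.
- The probabilities $\pi_0,\pi_1$ of the lower value satisfy $\pi_0\asymp h$ and $\pi_1-\pi_0\ge c\varepsilon\pi_0$.
- The squared Hellinger distance between the two laws is at most $Cm\varepsilon^2h^{\tau'}$.

Divide $[0,1]$ into consecutive intervals whose lengths are the label probabilities, letting the lower and upper values share one interval $W$ of length $w$. We shall arrange that $W$ is centred at $t_0=F_0(x_*)$.

Let $\Psi$ be smooth and nondecreasing, equal to 0 on $(-\infty,-1]$ and to 1 on $[1,\infty)$, with $\Psi'(0)>0$. For a small constant $\rho>0$ put
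$$\Delta(x)=\rho^2\pi_0\Big[\Psi\Big(\frac{x-x_*}{\rho\pi_0}\Big)-\Psi\Big(\frac{x-x_*}{\rho w}-2\Big)\Big].\tag{16}$$
This satisfies (14). The function $g=\varepsilon\pi_0(\pi_1-\pi_0)^{-1}\Delta\circ F_0^{-1}$ is nonnegative. For small $\rho$ it is carried by $W$ and satisfies $-\pi_0/w\le g'\le1$.

Given the labels, draw $U_1,\dots,U_m$ independently. For the lower and upper values use, respectively, the densities
$$\frac1w+\frac{w-\pi_0}{w\pi_0}g'\qquad\text{and}\qquad\frac{1-g'}w\qquad\text{on }W.$$
For every other value use the uniform density on its interval. Because $g\ge0$, these laws increase stochastically with the label. So $X_i=F_0^{-1}(U_i)$ can be realised as a nondecreasing function of $L_i$ and an independent uniform variable, and $(X_i)$ is NA [7].

The density of $U_i$ is $1$ under the first law and $1+(\pi_1-\pi_0)g'/\pi_0$ under the second. Hence $X_i$ has marginal $F_0$ or $F_0+\varepsilon\Delta$. Concatenating independent copies of the block gives NA sequences. The passage from labels to observations is the same under both laws, and $H^2$ is subadditive over independent blocks, so (15) follows.

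It remains to construct the labels and to check the covariances.

*Step 2: nested fluctuations, for $\tau'<\min(2,4/\alpha)$.* We may replace $\alpha$ by $\max(\alpha,2)$. Fix $J\ge3$ with $(4/\alpha)(1-2/J)\ge\tau'$. Put $\kappa=h^{1/J}$ and $k=\lfloor\kappa^{-4/\alpha}/2\rfloor$.

Take nested partitions of $\{1,\dots,m\}$ into blocks of sizes $m_0=m_1=1$ and $m_j=k^{j-2}$, $2\le j\le J$, where $m=m_J$. Then $ch^{-\tau'}\le m\le h^{-2}$.

Attach a Gaussian variable of variance 1 to each block of each level, with different levels independent. Two distinct variables of level $j<J$ have covariance $-2\kappa^2$ if they lie in the same block of level $j+1$, and covariance 0 otherwise. This is possible because $2\kappa^2k\le1$. All means are zero, except that the single variable of level $J$ has mean $\varepsilon$ under the second law. Thus the squared Hellinger distance is at most $\varepsilon^2\le Cm\varepsilon^2h^{\tau'}$.

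For an index $i$, let $Z_0,\dots,Z_J$ be the variables of the blocks containing it. With $\sigma=\tanh$ and a constant $y_0$, define
$$y_j=y_0+\kappa\sigma\big(Z_1+\kappa\sigma(Z_2+\dots+\kappa\sigma(Z_j))\big),\qquad1\le j\le J.$$
Then $|y_l-y_{j-1}|\le\kappa^j$ for $l\ge j$. Let $L_i$ be the number of the thresholds
$$y_j\pm2\kappa^{j+1}\quad(0\le j<J),\qquad y_J$$
that $Z_0$ exceeds. The windows $[y_j-2\kappa^{j+1},y_j+2\kappa^{j+1}]$ are nested. The lower and upper values correspond to the two parts into which $y_J$ cuts the innermost window.

Choose $y_0$ so that $W$ is centred at $t_0$; it stays bounded as $h\to0$. Then $\pi_0\asymp w\asymp\kappa^J=h$. Only the threshold $y_J$ involves $Z_J$. The derivative $\partial y_J/\partial Z_J$ is positive, and it is at least $c\kappa^J$ when $|Z_1|,\dots,|Z_J|\le2$. Hence $\pi_1-\pi_0\ge c\varepsilon h$.

To verify (13), let $\Gamma$ be $Z_0$ minus a threshold, and write $d_l=\partial\Gamma/\partial Z_l$. Then $d_0=1$, $d_l\le0$ for $l\ge1$, and $|d_{l+1}|\le\kappa|d_l|$. For $i\ne i'$, let $j$ be the highest level at which they lie in different blocks. The left side of (13) is
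$$-2\kappa^2d_jd_j'+\sum_{l>j}d_ld_l'\le d_jd_j'\Big(-2\kappa^2+\frac{\kappa^2}{1-\kappa^2}\Big)\le0.$$
So the labels are NA.

For the same pair we have $j\ge2$ and $|i-i'|<k^{j-1}$. Given the family $\mathcal Z$ of all variables of levels at least $j$, the variables $X_i$ and $X_{i'}$ are independent.

Now $E(X_i|L_i)$ is a constant plus a nonnegative combination of the indicators that $Z_0$ exceeds each threshold. The indicators of levels below $j$ are independent of $\mathcal Z$. The other thresholds lie in the window of level $j-1$, which has probability $O(\kappa^j)$. Since $F_0^{-1}$ is Lipschitz near $t_0$, their coefficients sum to $O(\kappa^j)$. The conditional probability, given $\mathcal Z$, of exceeding any one of them is within $\kappa^j$ of a constant. Therefore $E(X_i|\mathcal Z)$ is within $C\kappa^{2j}$ of a constant, and
$$|\mathrm{Cov}(X_i,X_{i'})|\le C\kappa^{4j}\le C\kappa^4|i-i'|^{-\alpha}\le B|i-i'|^{-\alpha}.$$

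Finally, condition on all levels other than 0. The labels are then independent. Each bounded interval between consecutive thresholds lies within $2\kappa$ of $y_0$. Its length is between $\kappa^l/2$ and $3\kappa^l$, for an $l$ determined by the label. So for small $h$, every conditional label probability is at most 7 times the unconditional one. This gives the bound on the bivariate densities.

*Step 3: rare clusters, for $\alpha>2$ and $\tau'<1+1/(2\alpha-2)$.* Choose $0<\mu<1/(\alpha-1)$ with $1+\mu/2>\tau'$. Put $m=\lfloor h^{-\mu}\rfloor$ and $r=(2m)^{-1/2}$. Let $Y_0,\dots,Y_m$ be independent standard normal variables, with distribution function $\Phi=1-\bar\Phi$, and set
$$Z=r(Y_1+\dots+Y_m)+Y_0/\sqrt2,\qquad\sigma(x)=\frac{x_+^2}{1+x_+^2}.$$
Choose $y$ with $\Phi(y)+\Phi(y+r)=2t_0$. For a parameter $z$, let $L_i$ be the number of the three thresholds
$$y,\qquad y+r\sigma(Z-z),\qquad y+r$$
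that $Y_i$ exceeds. The lower and upper values are 1 and 2, and $w\asymp r$.

The gradients in Lemma 2.4 have the form $e_i-t\nabla Z$, where $e_i$ is a coordinate vector and $0\le t\le r$. Since $|\nabla Z|=1$, their inner products for $i\ne j$ are $-(t+t')r+tt'\le0$. So the labels are NA for every $z$.

Let $\pi(z)=P(L_i=1)$. It decreases continuously from $w$ to 0. Given $Y_i=x$, the variable $Z$ is $N(rx,1-r^2)$. For $z\ge1$ and small $h$, this gives
$$cw\,\bar\Phi\Big(\frac{z+2}{\sqrt{1-r^2}}\Big)\le\pi(z)\le w\bar\Phi(z-1),\qquad-\pi'(z)\ge\frac{\pi(z)}2.$$
The last inequality holds because the normal hazard rate exceeds $1/2$ on $[0,\infty)$.

Define $z_0$ by $\pi(z_0)=h$. Since $h/w\to0$, we have $z_0\to\infty$, and the upper bound gives $z_0=O(\sqrt{\log(1/h)})$. Use $z=z_0$ for the first law and $z=z_0-\varepsilon$ for the second. Then $\pi_1-\pi_0\ge\varepsilon h/2$. Also $\bar\Phi(z_0-2)/\bar\Phi(z_0+3)\le e^{Cz_0}=h^{-o(1)}$. Hence, uniformly for $z\in[z_0-1,z_0]$,
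$$P(Z>z)\le h^{1-o(1)}/r,\qquad\pi(z)\le h^{1-o(1)}.\tag{17}$$

The labels are a fixed function of $(Y_1,\dots,Y_m,(Z-z)_+)$. Given $Y_1,\dots,Y_m$, put $t=\sqrt2(z-r\sum_{i\ge1}Y_i)$. The conditional Fisher information about $z$ is
$$2\int_t^\infty x^2d\Phi(x)+\frac{2\Phi'(t)^2}{\Phi(t)}\le2\int_t^\infty(1+x^2)d\Phi(x),$$
because $\Phi'^2\le\Phi\bar\Phi$ by the Cauchy–Schwarz inequality. The total information is thus at most $2E[(1+Y_0^2)I(Z>z)]$. By Hölder's inequality and (17), this is at most $h^{1-o(1)}/r$. Integrating over $z$, the squared Hellinger distance is at most
$$\varepsilon^2h^{1-o(1)}/r=m\varepsilon^2h^{1+\mu/2-o(1)}\le Cm\varepsilon^2h^{\tau'}.$$

For the covariances, write $E(X_i|L_i)=\psi(Y_i)-\nu I(L_i=1)$, where $\psi$ is a bounded step function and $0\le\nu\le Cr$. The variables $\psi(Y_i)$ are independent. For $j\neq i$, put $q(x)=P(L_i=1|Y_j=x)$. As far as $L_i$ is concerned, a shift of $Y_j$ is equivalent to a shift of $Y_0$ that is $\sqrt2r$ times as large. Hence
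$$q'(x)=\sqrt2r\,E[Y_0I(L_i=1)|Y_j=x].$$
The Gaussian inequality $E|q(Y_j)-Eq(Y_j)|\le CE|q'(Y_j)|$, Hölder's inequality and (17) give
$$|\mathrm{Cov}(\psi(Y_j),I(L_i=1))|\le rh^{1-o(1)}.$$
Since $\mu(\alpha-1)<1$, for small $h$ we obtain
$$|\mathrm{Cov}(X_i,X_j)|\le2\nu rh^{1-o(1)}+\nu^2\pi(z)\le h^{1-o(1)}/m\le Bm^{-\alpha}.$$

*Step 4: conclusion.* Steps 2 and 3 cover every $\tau'<\tau(\alpha)$. For the last assertion of the lemma, Step 2 leaves only the case $\tau'\le1$. There we take independent samples and use (16) with $\pi_0=w=h$. Then $H^2(P_0,P_1)\le Cn\varepsilon^2\int\Delta'^2\le Cn\varepsilon^2h$. ∎

## 3 Convergence Rates of the EB Test and Their Optimality

**Theorem 3.1.** *Let $\delta_n$ be defined by (8), and assume (A1). For every $\eta>0$, uniformly under (A2) and (A3),*
$$R(\delta_n,G)-R(\delta_G,G)\le Cn^{-\frac{2s}{2s+\tau(\alpha)}+\eta}.$$
*If (A4) also holds, $\tau(\alpha)$ may be replaced by $\tau^\circ(\alpha)$ in the bandwidths and in the bound.*

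**Proof.** By (A2), $f_G=uv$ has $s$ uniformly bounded derivatives on $[x_0,x_2]$. For $x\in[x_1,x_2]$, Taylor's formula and (A1) give
$$|Ef_n(x)-f_G(x)|\le\frac Cn\sum_{i\le n}h_i^s\le Cn^{-s/(2s+\tau)}.$$

The bandwidth is constant on each dyadic block, and $K((x-\cdot)/h)$ is a bounded multiple of an $h$-bump. If $V(\gamma)$ holds, Minkowski's inequality gives
$$\sqrt{\mathrm{Var}f_n(x)}\le\frac Cn\sum_{2^k\le n}2^{k/2}h_{2^k}^{\gamma/2-1}\le Cn^{-1/2}h_n^{\gamma/2-1}.$$
By $V(0)$ and Lemma 2.3, we may take $\gamma$ equal to or arbitrarily close to $2-\tau$. Hence
$$E|f_n(x)-f_G(x)|^2\le Ce_n^2,\qquad e_n^2=n^{-2s/(2s+\tau)+\eta/2},\tag{18}$$
where we may assume $\eta$ small enough that $e_n\to0$.

The second term of $\beta_n$ in (7) is unbiased for the second term of (2). By Lemma 2.1(I) its variance is at most $C/n$. So $E|\beta_n(x)-\beta(x)|^2\le Ce_n^2$.

The tests $\delta_n$ and $\delta_G$ agree outside $[x_1,x_2]$. Inside, they can differ only if $|\beta_n-\beta|\ge|\beta|$. By (3), (6) and Markov's inequality, the regret is at most
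$$C\int_{x_1}^{x_2}|x-c_G|\min\Big\{1,\frac{e_n^2}{(x-c_G)^2}\Big\}dx\le Ce_n^2\log(n+1).$$
This proves the theorem. ∎

**Theorem 3.2.** *Let $R_n$ be the infimum, over all EB tests, recursive or not, of the supremum of the regret under (A2) and (A3). Let $R_n^\circ$ be the same quantity under (A2)–(A4). Then, for every $\alpha>0$,*
$$R_n=n^{-\frac{2s}{2s+\tau(\alpha)}+o(1)},\qquad R_n^\circ=n^{-\frac{2s}{2s+\tau^\circ(\alpha)}+o(1)}.$$

**Proof.** Theorem 3.1 gives the upper bounds. For the lower bounds, fix $0<\tau'<\tau(\alpha)$, or $0<\tau'<\tau^\circ(\alpha)$ in the second case. Apply Lemma 2.5 to the marginal $F_0$ of $G_0$, with
$$x_*=c_{G_0},\qquad h=n^{-1/(2s+\tau')},\qquad\varepsilon=\rho_1h^s,$$
where $\rho_1>0$ is a small constant. Note that $n\ge h^{-2}$. Define
$$dG_1(\theta)=dG_0(\theta)+\frac{\varepsilon}{\varphi(\theta)}\Big(\frac{\Delta'}u\Big)'(\theta)\,d\theta.$$

Since $(1/\varphi)'=-u$, integration by parts shows that the added term has total mass $\varepsilon\int\Delta'=0$. For large $n$ it is carried by $(x_1,x_2)$. By (14), its derivatives of orders $0,\dots,s-1$ are at most $C\rho_1$. So for small $\rho_1$, $G_1$ is a prior that satisfies the bounds of (A2), and $f_{G_1}=f_{G_0}+\varepsilon\Delta'$.

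Let $\beta^{(0)},\beta^{(1)}$ be the functions (2) for the two priors. Then
$$\beta^{(1)}(x)-\beta^{(0)}(x)=\varepsilon\Lambda(x)\Delta'(x)-\varepsilon u(x)\int_a^x\frac{\Lambda'\Delta'}u.$$
By (14), this difference is uniformly $O(\varepsilon)$, and its last term is $O(\varepsilon h)$. Thus for large $n$, $\beta^{(1)}$ has a zero in $(x_1,x_2)$, so $G_1$ satisfies (A2). Moreover $\beta^{(1)}(c_{G_0})\ge c\varepsilon$.

By (6), $c_{G_0}-c_{G_1}\ge c\varepsilon$. On the middle third $I$ of $(c_{G_1},c_{G_0})$ we therefore have $\beta^{(0)}\le-c\varepsilon$ and $\beta^{(1)}\ge c\varepsilon$.

The two sequences of Lemma 2.5 satisfy (A3), and also (A4) in the second case. By (15), $H^2(P_0,P_1)\le C\rho_1^2$. So their total variation distance is at most $1/2$ for small $\rho_1$. By (3), the two regrets of any EB test $\tilde\delta_n$ sum to at least
$$c\varepsilon\int_I\big[E_0(1-\tilde\delta_n(x))+E_1\tilde\delta_n(x)\big]dx\ge c\varepsilon^2=c\rho_1^2\,n^{-2s/(2s+\tau')}.$$
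Letting $\tau'$ increase to $\tau(\alpha)$ or $\tau^\circ(\alpha)$ completes the proof. ∎

The same lemmas determine the exponent for the density estimation problem on which kernel EB rules rest.

**Theorem 3.3.** *Fix $x_*\in(0,1)$. Let $f$ range over the densities in $C^s[0,1]$ whose derivatives of orders $0,\dots,s$ are bounded by $B$. Let the sample satisfy (A3) with marginal density $f$. Then*
$$\inf_{\hat f_n}\sup E|\hat f_n-f(x_*)|^2=n^{-\frac{2s}{2s+\tau(\alpha)}+o(1)}.$$
*With (A4) added, the same holds with $\tau^\circ(\alpha)$.*

**Proof.** The upper bound is proved as (18) was, with $x_*$ in place of $x_1-x_0$ in the bandwidths. For the lower bound, apply Lemma 2.5 with $F_0$ uniform and with $h,\varepsilon$ as in Theorem 3.2. By (14), both $1$ and $1+\varepsilon\Delta'$ belong to the class, and they differ at $x_*$ by at least $c\varepsilon$. The sample laws are at total variation distance at most $1/2$. So every estimator has mean squared error at least $c\varepsilon^2$ under one of them. ∎

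**Remark 1.** For independent samples the exponent is $2s/(2s+1)$. Since $\tau(\alpha)>1$ for every $\alpha$, no polynomial covariance condition alone extends this exponent to NA samples. With bounded bivariate densities, $\alpha\ge4$ is necessary and sufficient. For $s=1$, the exponent of $R_n$ in the three ranges of (4) is
$$\frac12,\qquad\frac\alpha{\alpha+2},\qquad\frac{4\alpha-4}{6\alpha-5},$$
and it never reaches $2/3$.

**Remark 2.** On the class (A2), the exponent in Theorem 3.1 is always at least $s/(s+1)$, which is twice the best exponent stated in [1]. The lower bound on $G'$ in (A2), which [1] does not assume, is used here through (6).

**Remark 3.** The theorems determine the exponent but not the factor $n^{o(1)}$, and the bandwidths use $s$ and $\alpha$. The least favourable sequences consist of independent copies of one block whose law depends on $n$. The lower bounds are therefore not claimed for the smaller class of strictly stationary sequences.
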